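# PATHFOLLOWING ON REVERSE CONVEX INDEX SETS IN GENERALIZED SEMI-INFINITE OPTIMIZATION: A BALINSKI THEOREM AND A CONTINUATION THEOREM

Claude

*Autonomous unpublished manuscript*

Let $F(x)\subset\mathbb R^d$ be the part of a cube on which finitely many continuous functions $v_\ell(x,y)$, convex in $y$, are nonnegative. Pickl and Weber use the extreme points of its convex hull to replace a generalized semi-infinite constraint by finitely many inequalities. We ask whether these points can be found by following curves.

Under the linear independence constraint qualification (LICQ), the graph of curved edges of $F(x)$ may be disconnected even when $F(x)$ is connected. Nevertheless, any two extreme points of the convex hull of a connected component are joined by $d$ internally disjoint edge paths. When $x$ varies in a compact convex set, a continuation theorem holds without any constraint qualification. Every extreme point lies in a connected set of points with at least $d$ active constraints, and this set reaches every parameter that its component of $\{(x,y)\mid y\in F(x)\}$ reaches. For $C^1$-data with LICQ at all parameters, one branching homotopy therefore yields finitely many functions whose values span the convex hull of $F(x)$ for all $x$. We give no bound on the number of curves to be followed.

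## 1. Introduction

Generalized semi-infinite problems arise when a decision must withstand a continuum of cases that depends on the decision itself. Robot maneuverability, time optimal control and reverse Chebyshev approximation provide examples (see the references in [18]). The problems have the form

$$\mathcal P_{\mathcal{SI}}:\qquad \text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x,y)\ge 0\ \ (y\in Y(x)).$$

Pickl and Weber [18] consider index sets $Y(x)\subset\mathbb R^q$ given by $r$ affine equations and by inequalities $v_\ell(x,y)\ge0$ with $v_\ell(x,\cdot)$ convex. Such inequalities are called *reverse convex*, since each of them removes a convex set. They intersect $Y(x)$ with a closed cube $S$. The convex hull of $F(x):=Y(x)\cap S$ is a polytope, and once $g$ has been linearized only its extreme points matter. To locate these points, they suggest following the boundary curves that meet there [18, Subsection 2.5]. This raises our question:

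*Does following curves lead from some of the extreme points to all the others?*

Connectedness of $F(x)$ does not make its graph of curved edges connected, and new vertices can appear far from the old ones when $x$ moves. We show that neither effect hides an extreme point, as long as one stays in a connected component of the feasible set.

That the convex hull is a polytope goes back to Hillestad and Jacobsen [10]; see also [20] and, for related geometry, [13, 15]. With *one* reverse convex constraint, the extreme points lie on the edges of the underlying polytope [11]. With several, one can enumerate the possible active sets (cf. [6]). We know of no earlier connectivity theorem for the curved edges.

Balinski [2] proved that the graph of a $d$-polytope is $d$-connected. Its extensions to pseudomanifolds [3, 4, 14] start from a connected complex, and their conclusion fails for our graphs (Subsection 2.5). Theorem 3.1 shows that it survives between the extreme points. That theorem also shows that edges lead out of non-global nondegenerate local minima of concave functions at the lowest possible pass height. Connections between local minima through transition points are studied for general problems in [7].

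In parametric optimization, the curves of critical points [12] may be disconnected, so that pathfollowing needs jumps [8]. Theorem 3.2, which is in the spirit of Browder's continuation theorem [5], excludes such jumps for extreme points within a connected component. Theorem 3.3 derives an exact finite reduction from it.

We now fix the setting. Let $X\subset\mathbb R^n$ be compact and convex. Affine equations with linearly independent normals can be removed by taking orthonormal coordinates on their solution space. As $X$ is convex, these coordinates can be chosen as smooth in $x$ as the data. We therefore put $d:=q-r\ge1$, count the faces of $S$ among the constraints, and write

$$F(x)=\{y\in\mathbb R^d\mid v_\ell(x,y)\ge0\ (\ell\in L)\},\qquad \mathcal F=\{(x,y)\mid x\in X,\ y\in F(x)\},$$

with $L$ finite. The active set is $L_0(x,y):=\{\ell\in L\mid v_\ell(x,y)=0\}$. We write $\operatorname{co}$ for the convex hull, $\nabla$ for the gradient in $y$, and $\mathcal Z(x):=\{y\mid (x,y)\in\mathcal Z\}$ for $\mathcal Z\subseteq\mathcal F$.

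**ASSUMPTION A (Boundedness).** There is a set $L_S\subseteq L$ of constraints, affine in $y$, such that $\{(x,y)\in X\times\mathbb R^d\mid v_\ell(x,y)\ge-\kappa\ (\ell\in L_S)\}$ is bounded for every $\kappa\ge 0$.

The faces of $S$ provide such a set.

**ASSUMPTION B$_x$ (LICQ).** The functions $v_\ell(x,\cdot)$ are of class $C^1$, and at every $y\in F(x)$ the vectors $\nabla v_\ell(x,y)$, $\ell\in L_0(x,y)$, are linearly independent.

This corresponds to LICQ together with the transversality of the cube in [18].

**ASSUMPTION C (Convexity).** The functions $v_\ell$ are continuous, and convex in $y$.

**DEFINITION 1.1.** *A point of $\mathcal F$ is* **basic** *if at least $d$ constraints are active at it. The set of basic points is denoted by $\mathcal B$. Under Assumption* B$_x$*, the basic points of $F(x)$ are its* **vertices**. *Its* **edges** *are the components of the set of points with exactly $d-1$ active constraints. The union $G$ of all vertices and edges is the* **edge graph**.

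Under LICQ the active constraints serve as local coordinates. Together with Assumption A, this makes $G$ a finite graph. Each edge $e$ has a constant active set $L_0(e)$, and it is either a circle or an arc between two vertices. Exactly $d$ edges end at a vertex $p$, and their active sets are the $(d-1)$-element subsets of $L_0(x,p)$. Different vertices may have the same active set, and a vertex need not be an extreme point of $\operatorname{co}F(x)$.

**DEFINITION 1.2.** *A vector $c$ is* **positive at the vertex** *$p$ if $c=\sum_{\ell\in L_0(x,p)}\lambda_\ell\nabla v_\ell(x,p)$ with all $\lambda_\ell>0$. A vertex $p$ is a* **nondegenerate local minimizer** *of a concave $C^1$-function $\gamma$ if $\nabla\gamma(p)$ is positive at $p$.*

## 2. The pathfollowing procedure and the degree behind it

We regard active sets as simplices, so that a closed piece of the edge graph becomes a cycle. Pairing active sets along edges is the device of complementary pivoting [16]. Cycles in the nerve of a family of convex sets are a known tool for counting the components of its complement (see [1]). Our main step is to test such a cycle against the gradients of *all* constraints, active or not, at one moving feasible point.

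### 2.1. Part 1.a: A degree for lists of active sets

In Subsections 2.1 and 2.2 the parameter $x$ is fixed and suppressed, and the $v_\ell$ are convex $C^1$-functions. The first lemma is essentially known [10].

**LEMMA 2.1.** *Let $Z$ be a compact, relatively open subset of $F$ on which LICQ holds, and let $p$ be an extreme point of $\operatorname{co}Z$. Then $p$ is a vertex, and some $c$ that is positive at $p$ satisfies $c^Ty\ge c^Tp$ on $Z$.*

**Proof.** We have $p\in Z$. If $|L_0(p)|<d$, take $\zeta\ne0$ orthogonal to the active gradients. By convexity, $v_\ell(p+t\zeta)\ge0$ for all active $\ell$ and all real $t$. Hence $Z$ contains a segment with midpoint $p$, which is impossible.

Vertices are isolated, so $\operatorname{co}Z$ is a polytope. The vectors $c$ for which $p$ is the only minimizer of $c^Ty$ on it form a nonempty open set. By the Karush–Kuhn–Tucker conditions this set lies in the cone spanned by the active gradients, and hence in its interior. ∎

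Chains have coefficients in $\mathbb Z_2$, and homology is reduced. A set $A\subseteq L$ gives a simplex $[A]$ with $\partial[A]=\sum_{\ell\in A}[A\setminus\{\ell\}]$. For vectors $a=(a_\ell)_{\ell\in L}$ in $\mathbb R^d$, consider the simplicial complex

$$\mathcal K(a):=\{A\subseteq L\mid 0\notin\operatorname{co}\{a_\ell\mid\ell\in A\}\}.$$

Extending $\ell\mapsto a_\ell$ affinely maps $\mathcal K(a)$ into $\mathbb R^d\setminus\{0\}$. Thus every $(d-1)$-cycle $z$ of $\mathcal K(a)$ has a **degree**

$$\deg(z,a)\in\tilde H_{d-1}(\mathbb R^d\setminus\{0\};\mathbb Z_2)=\mathbb Z_2 .$$

It is the parity of the number of crossings with a generic ray from the origin. We use two standard properties (cf. [9, Section 2.2]).

**(D1)** The degree is unchanged by small changes of $a$, and by adding to $z$ the boundary of a chain of $\mathcal K(a)$.

**(D2)** Consider the cones spanned by $\{a_\ell\mid \ell\in A\}$ for the simplices $[A]$ of $z$. If some $c\neq0$ lies in none of them, the degree is $0$. If some $c$ lies in exactly one of them, and in its interior, the degree is $1$.

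Convexity enters through one inequality. If $y\in F$, and $p$ is any point with $v_\ell(p)\le0$ for all $\ell\in A$, then

$$\nabla v_\ell(y)^T(p-y)\ \le\ -v_\ell(y)\ \le\ 0\qquad(\ell\in A).\tag{2.1}$$

So a vanishing convex combination of the $\nabla v_\ell(y)$, $\ell\in A$, can involve only constraints active at $y$. Writing $\nabla v(y):=(\nabla v_\ell(y))_{\ell\in L}$, we obtain

$$A\in\mathcal K(\nabla v(y))\quad\text{whenever LICQ holds at }y.\tag{2.2}$$

This includes the points $y$ at which no constraint is active.

**LEMMA 2.2.** *Let $(A_\alpha,p_\alpha)$ be a finite list with $|A_\alpha|=d$ and $v_\ell(p_\alpha)\le0$ $(\ell\in A_\alpha)$, such that $z=\sum_\alpha[A_\alpha]$ is a cycle. At the points $y\in F$ where LICQ holds, put $D(y):=\deg(z,\nabla v(y))$.*

*(a) $D$ is locally constant.*

*(b) If $D(y)=1$, then $y\in\operatorname{co}\{p_\alpha\}$.*

*(c) Let $p$ be a vertex at which LICQ holds, and let $(L_0(p),p)$ occur exactly once in the list. If $c$ is positive at $p$ and $c^Tp_\alpha\ge c^Tp$ for all $\alpha$, then $D(p)=1$.*

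**Proof.** By (2.2), $D$ is defined, and (a) follows from (D1).

If $y\notin\operatorname{co}\{p_\alpha\}$, choose $c$ with $c^T(p_\alpha-y)>0$ for all $\alpha$. By (2.1), $c$ lies in none of the cones, so $D(y)=0$. This proves (b).

For (c), let $\lambda_\ell>0$ be the coefficients of $c$ from Definition 1.2. Suppose that $c=\sum_{\ell\in A_\alpha}\mu_\ell\nabla v_\ell(p)$ with $\mu_\ell\ge0$. By (2.1),

$$0\le c^T(p_\alpha-p)\le-\sum_{\ell\in A_\alpha}\mu_\ell v_\ell(p)\le0 .$$

Hence $\mu_\ell>0$ only for $\ell\in L_0(p)$. LICQ gives $\mu=\lambda$, so $A_\alpha=L_0(p)$. The terms of $\sum_\ell\lambda_\ell\nabla v_\ell(p)^T(p_\alpha-p)=0$ are nonpositive, so they all vanish, and $p_\alpha=p$. Thus $c$ lies in the cone of exactly one member of the list, and in its interior. Now apply (D2). ∎

### 2.2. Part 1.b: Closing up pieces of the edge graph

Let Assumptions A, B$_x$ and C hold. For a set $W$ of vertices put $z(W):=\sum_{w\in W}[L_0(w)]$. The boundary of $[L_0(w)]$ lists the edges ending at $w$. Therefore

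$$\partial z(W)=\sum_{e\text{ has exactly one end in }W}[L_0(e)].\tag{2.3}$$

The vertices of a component of $G$ thus give a cycle. After fewer than $d$ points have been deleted from $G$, the cycle can still be repaired.

**LEMMA 2.3.** *Let $p$ be a vertex in a component $Z$ of $F$, and let $c$ be positive at $p$. Let $T\subset (G\cap Z)\setminus\{p\}$ have fewer than $d$ points. Let $P$ consist of the vertices in $T$ and the vertices reachable from $p$ in $G\setminus T$. If $c^Ty\ge c^Tp$ on $P$, then $Z\subseteq\operatorname{co}P$.*

**Proof.** A union of $k\ge1$ full simplices, possibly empty ones, has $\tilde H_j=0$ for all $j\ge k-1$. This is clear for $k=1$. It follows for larger $k$ by induction and the Mayer–Vietoris sequence, since the last simplex meets the union of the others in a union of $k-1$ simplices.

Let $W$ be the set of reachable vertices. The closure of each edge $e$ in (2.3) contains some $u\in T$, and then $L_0(e)\subseteq L_0(u)$. So $\partial z(W)$ is a $(d-2)$-cycle in the union of the at most $d-1$ full simplices on the sets $L_0(u)$, $u\in T$; it is zero if $T=\emptyset$. It is therefore a boundary in this union.

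The only $d$-element faces of this union are active sets of vertices in $T$. Hence $\partial z(W)=\partial z(T')$ for some set $T'\subseteq T$ of vertices. Apply Lemma 2.2 to the list $(L_0(w),w)$, $w\in W\cup T'$. By (c) we have $D(p)=1$, by (a) we have $D=1$ on $Z$, and (b) gives the assertion. ∎

### 2.3. Part 2: Regular one-parameter families

Let the $v_\ell(t,y)$ be $C^1$-functions on $\mathbb R\times\mathbb R^d$ that are convex in $y$. No convexity in $t$ is required. A component $\mathcal Z$ of

$$\{(t,y)\mid t\ge0,\ 1-t\ge0,\ v_\ell(t,y)\ge0\ (\ell\in L)\}$$

is called **regular** if it is compact and this whole system satisfies LICQ on it, in the variables $(t,y)$.

The basic points of a regular component form a finite graph. Along its curves, exactly $d$ of the $v_\ell$ are active. A curve is closed, or each of its ends either meets $t\in\{0,1\}$ transversally or is a **branch point**. At a branch point we have $0<t<1$ and $d+1$ active constraints, and one curve ends there for each choice of $d$ of them.

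**LEMMA 2.4.** *Let $\mathcal Z$ be regular with $\mathcal Z(0)\ne\emptyset$, and let $p$ be an extreme point of $\operatorname{co}\mathcal Z(1)$. Then a path of basic points joins $(1,p)$ to the level $t=0$.*

**Proof.** By Lemma 2.1, $(1,p)$ is basic. Let $\Gamma$ be its component in the graph, and suppose that $\Gamma$ misses $t=0$.

Call $t$ *ordinary* if $\Gamma$ has no branch point at level $t$ and meets that level transversally. The values $0$ and $1$ are ordinary. Ordinary values are dense, by Sard's theorem for $C^1$-functions of one variable. For ordinary $t$ the set $\Gamma(t)$ is finite, and we put

$$z_t:=\sum_{y\in\Gamma(t)}[L_0(t,y)].$$

Let $t<t'$ be ordinary. The part of $\Gamma$ between these levels consists of finitely many arcs and circles. Summing the active set of each arc over its two ends gives zero, that is,

$$z_t+z_{t'}=\partial\sum_{b}[L_0(b)],\tag{2.4}$$

where $b$ runs over the branch points of $\Gamma$ between the two levels. Since $z_0=0$, every $z_t$ is a cycle.

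Let $\mathcal Z^\circ$ be the set of points of $\mathcal Z$ at which all $v_\ell$ are positive. It is connected, since it contains the interior of the connected topological manifold with boundary $\mathcal Z$.

Fix $(t_*,y_*)\in\mathcal Z^\circ$. By compactness, the active set of any point of $\Gamma$ at a level close to $t_*$ is contained in the active set of some point of $\Gamma$ at level $t_*$. By (2.2), all these sets belong to $\mathcal K(\nabla v(t_*,y_*))$. By (2.4) and (D1), the number

$$D(t_*,y_*):=\deg(z_t,\nabla v(t_*,y_*))$$

is therefore the same for all ordinary $t$ close to $t_*$. Only finitely many different chains $z_t$ exist, so (D1) also shows that $D$ is locally constant. Hence $D$ is constant on $\mathcal Z^\circ$.

By LICQ, $\mathcal Z^\circ$ contains points at level $0$. There $D=0$, because $z_0=0$. It also contains points $(1,y)$ with $y$ arbitrarily close to $p$. Since $\Gamma(1)\subseteq\mathcal Z(1)$, Lemma 2.1 and Lemma 2.2(a),(c) give $D=1$ at these points. This is a contradiction. ∎

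### 2.4. Part 3: Assembling the procedure

Let Assumptions A, B$_{\bar x}$ and C hold for some $\bar x\in X$. As $F(\bar x)$ may be disconnected, we embed it in a connected family. Let $\rho$ be an even $C^\infty$ probability density on $\mathbb R^d$ with compact support, and put

$$V_\ell(t,y):=\int v_\ell(\bar x,y+t\zeta)\rho(\zeta)\,d\zeta+\theta_\ell t\qquad(\ell\in L).\tag{2.5}$$

Let $Q:=\{y\mid v_\ell(\bar x,y)\ge-1\ (\ell\in L_S)\}$. We call $\theta$ **admissible** if all $\theta_\ell>0$, if $\theta_\ell<1$ for $\ell\in L_S$, and if $v_\ell(\bar x,\cdot)+\theta_\ell>0$ on $Q$ for $\ell\notin L_S$. Admissible vectors form a nonempty open set.

The $V_\ell$ are convex $C^1$-functions, and they are of class $C^\infty$ for $t>0$. The integral in (2.5) is convex and even in $t$, so it is nondecreasing for $t\ge0$. For $\ell\in L_S$ it equals $v_\ell(\bar x,y)$. Thus the sets $\{y\mid V_\ell(t,y)\ge0\ (\ell\in L)\}$ increase from $F(\bar x)$ at $t=0$ to the polytope

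$$S^*:=\{y\mid v_\ell(\bar x,y)+\theta_\ell\ge0\ (\ell\in L_S)\}$$

at $t=1$, where no other constraint is active. If there were no equations, $S^*$ is the cube $S$ with its faces moved outward. The total feasible set over $[0,1]$ is compact. It is connected, because every point can be moved in the $t$-direction into $\{1\}\times S^*$.

This set is regular for almost every admissible $\theta$. At $t=0$ this is Assumption B$_{\bar x}$. For $t>0$ we have $V_\ell=t(\phi_\ell+\theta_\ell)$, where the $\phi_\ell$ are smooth and independent of $\theta$. It suffices to apply Sard's theorem to every subfamily of the $\phi_\ell$, both on $\{t>0\}$ and on $\{t=1\}$. For such a $\theta$ we proceed as follows.

**Step 0.** List the vertices of $S^*$, at level $t=1$.

**Step 1.** From a listed point, follow a curve of basic points not yet traversed, until it reaches a branch point or one of the levels $0$ and $1$. Add its end to the list. Repeat as long as possible.

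**Step 2.** Return the listed points $(0,p^1),\dots,(0,p^N)$ at level $0$.

The procedure stops, because the graph is finite, and the $p^j$ are vertices of $F(\bar x)$. It is conceptual in that curves are assumed to be traced exactly.

### 2.5. On examples and limitations

In the following examples $S=[-1,1]^d$, and LICQ holds.

*The edge graph can be disconnected.* Let $d\ge2$ and $v_\ell(y)=\|y-e_\ell/4\|_2^2-1/16$ for $\ell=1,\dots,d$, where $e_\ell$ are the unit vectors. The removed balls have a common point and stay away from $\partial S$, so $F$ is connected. The vertices $0$ and $\frac1{2d}(1,\dots,1)$ cannot be reached along edges from the corners of $S$.

*A component of the graph need not be $d$-connected.* Remove a small ball centered at the midpoint of an edge of $S$. For every $d\ge3$, two points separate the two new vertices from all the others.

*Convexity cannot be dropped.* Let $d=3$ and $v(y)=\frac14+4y_3^2-y_1^2-y_2^2$. Then $F$ is connected and $\operatorname{co}F=S$. However, no edge meets the plane $y_3=0$, which separates the upper corners from the lower ones.

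*Tracking only the current extreme points is not enough.* Let $d=2$, $|x|\le\frac12$, and

$$v_\pm(x,y)=y_1^2\pm(1+x)y_1+x-y_2 .$$

Then $F(x)=\{y\in S\mid y_2\le(|y_1|-1)(|y_1|-x)\}$, with vertices $(\pm1,-1)$, $(\pm1,0)$ and $(0,x)$. The last one is extreme exactly when $x>0$. So the constancy of the number of extreme points, stated in [18, Subsection 2.1], does not follow from LICQ and transversality for a cube fixed in advance. Theorem 3.3 provides a substitute.

## 3. On the completeness of pathfollowing

### 3.1. The theorems and their proofs

**THEOREM 3.1 (Theorem on Edge Paths).** *Fix $x$, let Assumptions* A, B$_x$ *and* C *hold, and let $Z$ be a component of $F(x)$.*

*(i) Any two extreme points of $\operatorname{co}Z$ are joined by $d$ internally disjoint paths in $G$.*

*Let, moreover, $\gamma:\mathbb R^d\to\mathbb R$ be a concave $C^1$-function, and let $p\in Z$ be a nondegenerate local minimizer that does not minimize $\gamma$ on $Z$. Call $y$ better if $\gamma(y)<\gamma(p)$.*

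*(ii) There are $d$ internally disjoint paths in $G$ from $p$ to better vertices, which need not be distinct.*

*(iii) If a path in $Z\cap\{\gamma\le\tau_0\}$ leads from $p$ to a better point, then a path in $G\cap\{\gamma\le\tau_0\}$ leads from $p$ to a better vertex.*

The number $d$ is optimal, since every vertex has degree $d$. For affine constraints, (i) is Balinski's theorem for simple polytopes. By (ii), a nondegenerate local minimizer that is best among the vertices of its component of $G$ is a global minimizer on $Z$.

**Proof.** Subdivide every edge that has ends, so that no two original vertices are adjacent.

(i) Let $p\ne p'$ be extreme points without $d$ such paths. By Menger's theorem, a set $T\subset (G\cap Z)\setminus\{p,p'\}$ of fewer than $d$ points separates them in $G$. Take $c$ for $p$ from Lemma 2.1. Lemma 2.3 gives $p'\in\operatorname{co}P$, where $P\subseteq Z$. Since $p'$ is extreme, $p'\in P$. But $p'$ is neither in $T$ nor reachable from $p$ in $G\setminus T$, a contradiction.

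(ii) Identify all better vertices with one node. If the paths do not exist, Menger's theorem gives a separating set $T$ of fewer than $d$ points that contains neither $p$ nor a better vertex. Then $\gamma\ge\gamma(p)$ on the set $P$ of Lemma 2.3. With $c:=\nabla\gamma(p)$, concavity gives

$$c^T(y-p)\ge\gamma(y)-\gamma(p)\qquad(y\in\mathbb R^d).\tag{3.1}$$

So Lemma 2.3 applies, and $Z\subseteq\operatorname{co}P$. By concavity, $\gamma\ge\gamma(p)$ on $Z$, contrary to the hypothesis.

(iii) There are only finitely many simple paths between vertices. It therefore suffices to find a path in $G\cap\{\gamma<\tau\}$ for each $\tau>\tau_0$. Let $W$ be the set of vertices reachable from $p$ in that set, and suppose that none of them is better.

The closure of each edge $e$ in (2.3) contains a point $p_e$ with $\gamma(p_e)\ge\tau$. Add the convex constraint function $v_0:=\tau-\gamma$, with a new index $0$, and consider the list

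$$(L_0(w),w)\quad(w\in W),\qquad\qquad (L_0(e)\cup\{0\},\,p_e)\quad(e\text{ as in (2.3)}).$$

Since $\partial\partial z(W)=0$, the chain $\sum_e[L_0(e)\cup\{0\}]$ has boundary $\partial z(W)$. So the list gives a cycle. All its points satisfy $\gamma\ge\gamma(p)$, and (3.1) with Lemma 2.2(c) yields $D(p)=1$.

The new constraint is positive along the given path, so LICQ holds there and $D=1$ up to its end. By Lemma 2.2(b), this end lies in the convex hull of points with $\gamma\ge\gamma(p)$. It cannot be better, a contradiction. ∎

The next theorem needs neither differentiability nor a constraint qualification.

**THEOREM 3.2 (Theorem on Continuation).** *Let Assumptions* A *and* C *hold.*

*(i) Let $\mathcal Z$ be a component of $\mathcal F$, and let $p$ be an extreme point of $\operatorname{co}\mathcal Z(x^1)$. Then $(x^1,p)\in\mathcal B$, and the component of $\mathcal B$ through this point has the same projection to $X$ as $\mathcal Z$.*

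*(ii) Let $d\ge2$, fix $x$, and let $Z$ be a component of $F(x)$. Then all extreme points of $\operatorname{co}Z$ lie in one component of $\{y\in F(x)\mid |L_0(x,y)|\ge d-1\}$.*

In particular, an extreme point of $\operatorname{co}F(x^1)$ is connected to the level $x=x^0$ within $\mathcal B$ if and only if it is connected to that level within $\mathcal F$.

**Proof.** (i) Let $(x^0,y^0)\in\mathcal Z$. We construct a continuum (a compact connected set) in $\mathcal B$ that contains $(x^1,p)$ and meets the level $x^0$. We use the fact that the continua in a compact metric space form a compact space in the Hausdorff metric [17, Chapter IV].

Suppose first that $p$ is the only minimizer of some function $c^Ty$ on $\mathcal Z(x^1)$. By Assumption A, choose $R$ such that $\|y\|<R$ whenever all $v_\ell(x,y)\ge-1$. Let $0<\varepsilon<\frac13$. The set on which all $v_\ell>-\varepsilon$ is open in the convex set $X\times\mathbb R^d$ and contains $\mathcal Z$. Hence it contains a path $(x(t),y(t))$, $0\le t\le1$, from $(x^0,y^0)$ to $(x^1,p)$.

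Extend $x(t)$ by constants to all real $t$. Mollify $v_\ell(x(t),y)$ in $(t,y)$, and add a constant close to $2\varepsilon$. This gives $C^\infty$-functions $\tilde v_\ell$, convex in $y$, with

$$\varepsilon<\tilde v_\ell(t,y)-v_\ell(x(t),y)<3\varepsilon\qquad(0\le t\le1,\ \|y\|\le R).\tag{3.2}$$

By Sard's theorem, the constants can be chosen so that the system $\tilde v_\ell\ge0$, $0\le t\le1$ satisfies LICQ. The path $(t,y(t))$ is feasible for it. By (3.2), the component $\tilde{\mathcal Z}$ containing this path does not meet $\|y\|=R$. So $\tilde{\mathcal Z}$ is regular.

Let $p_\varepsilon$ be an extreme point of $\operatorname{co}\tilde{\mathcal Z}(1)$ that minimizes $c^Ty$. Then $c^Tp_\varepsilon\le c^Tp$. Lemma 2.4 gives a path of basic points of the new system from $(1,p_\varepsilon)$ to $t=0$. Let $K_\varepsilon\subseteq N_\varepsilon$ be the images of this path and of $\tilde{\mathcal Z}$ under $(t,y)\mapsto(x(t),y)$. By (3.2), all $v_\ell$ exceed $-3\varepsilon$ on $N_\varepsilon$, and at each point of $K_\varepsilon$ at least $d$ of them are negative.

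Let $\varepsilon\to0$ along a sequence for which $K_\varepsilon\to K$, $N_\varepsilon\to N$ and $p_\varepsilon\to p'$. The continuum $N$ lies in $\mathcal F$ and contains $(x^1,p)$, so $N\subseteq\mathcal Z$. Hence $p'\in\mathcal Z(x^1)$ and $c^Tp'\le c^Tp$, which forces $p'=p$. As $L$ is finite, $K\subseteq\mathcal B$. Thus $K$ is the required continuum.

By Straszewicz's theorem [19, Theorem 18.6], every extreme point is a limit of points of the kind just treated. A further Hausdorff limit proves (i).

(ii) Choose $c\ne0$ such that $c^Ty$ has a unique minimizer $p'$ on $Z$. Take linear coordinates whose first member is $\xi=c^Ty$. Regard $\xi$ as a parameter in a sufficiently large interval, with $d-1$ remaining variables. Every extreme point $p$ of $\operatorname{co}Z$ is extreme in the convex hull of its own slice of $Z$. By (i), its component in $\{|L_0|\ge d-1\}$ contains a point of $Z$ with $\xi=c^Tp'$. That point is $p'$, so all these components coincide. ∎

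**THEOREM 3.3 (Theorem on Finite Reduction).** *Let the $v_\ell$ be of class $C^1$ in $(x,y)$. Let Assumptions* A *and* C *hold, and* B$_x$ *for every $x\in X$. Run the procedure of Subsection 2.4 at any one $\bar x\in X$. For almost every admissible $\theta$, its output $p^1,\dots,p^N$ extends uniquely to $C^1$-functions $y^j$ on $X$ such that $y^j(x)$ is a vertex of $F(x)$, and*

$$\operatorname{co}F(x)=\operatorname{co}\{y^1(x),\dots,y^N(x)\}\qquad\text{for all }x\in X.\tag{3.3}$$

*If $g(x,\cdot)$ is quasiconcave, then $g(x,\cdot)\ge0$ on $F(x)$ is equivalent to $g(x,y^j(x))\ge0$ for $j=1,\dots,N$.*

The sets $F(x)$ need not be connected here, and $X=\{\bar x\}$ is allowed.

**Proof.** By the implicit function theorem and compactness, $\mathcal B\to X$ is a finite covering. Since $X$ is convex, $\mathcal B$ is a disjoint union of graphs of $C^1$-functions on $X$. This defines the $y^j$.

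Fix $x\in X$, and consider the following family over $-1\le t\le1$. For $t\ge0$ its constraints are the $V_\ell(t,y)$ from (2.5). For $t\le0$ they are $v_\ell(\bar x-t(x-\bar x),y)$. This family satisfies Assumptions A and C.

Its total feasible set is connected. Indeed, over $[-1,0]$, LICQ provides a local continuous feasible selection through every feasible point. So each component of that part projects onto an open and closed subset of $[-1,0]$, and hence reaches $t=0$. The part over $[0,1]$ is connected by Subsection 2.4.

Let $p$ be an extreme point of $\operatorname{co}F(x)$. By Theorem 3.2(i), the point $(-1,p)$ is connected to the level $t=1$ within the basic points of this family. Over $[-1,0]$ these form finitely many disjoint arcs, each attached to the graph over $[0,1]$ only by its end at $t=0$. The arc through $(-1,p)$ must therefore end in a component of that graph which reaches $t=1$. So it ends at some $(0,p^j)$, and $p=y^j(x)$. This proves (3.3).

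The last assertion follows because $\{y\mid g(x,y)\ge0\}$ is convex. ∎

### 3.2. Conclusion

For reverse convex index sets, the pathfollowing suggested in [18] can be completed to a method that misses no extreme point. Under LICQ, the extreme points of the convex hull of a component are joined as strongly as the vertices of a simple polytope, although other vertices may be unreachable. Without LICQ, they still continue through basic points as far as their component of $\mathcal F$ extends. For $C^1$-data with LICQ on all of $X$, one search at one parameter gives an exact finite description of every constraint that is quasiconcave in $y$.

We have not bounded the lengths of the paths, nor studied the errors of numerical curve tracing. Both questions remain to be treated, for instance for quadratic constraints.
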